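# Characterizing Linear Surrogate Regret Bounds for Decomposable Losses via Local Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional Fenchel–Young losses are convex and smooth, and they have a linear surrogate regret bound for any discrete target. They obtain it by coupling all scores through an inner minimization, whereas one-versus-all, output-code and next-token losses are sums of independent heads. We determine when the convolution can be taken head by head. A linear bound is possible if and only if the normal of each decision boundary of the target is visible to a single head. If one normal is not, then no head losses, convex or not, and no decoder improve on the square-root rate. Retraining the heads in $R$ stages then gives the optimal exponent $1-2^{-R}$, provided that the target can be decoded from the heads. In next-token prediction, only targets that are themselves teacher-forced escape the barrier, and no metric on sequences does. Finally, convex heads of dimension $b$ that read the whole label need $\Theta(K^2/b)$ scores in total for a linear bound in $K$-class classification.

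## 1 Introduction

A surrogate regret bound converts progress on a training loss $L$ into progress on a discrete target loss $\ell$. For a score $\theta$, a class distribution $\eta$ and a prediction link $\varphi$, it reads

$$\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le\psi\big(\mathtt{Regret}_L(\theta,\eta)\big).\tag{1}$$

The logistic and squared losses give a rate $\psi(r)$ of order $\sqrt r$. Cao, Bao, Feng and An [1] showed that every discrete target has a convex smooth surrogate with a linear rate. They add the negative Bayes risk of the target to a base negentropy, which produces an infimal convolution in the loss.

This operation can destroy structure that the base loss had. In their Precision@$k$ example, the base loss is a sum of one logistic loss per label, while the convolved loss solves a joint problem over all labels. Such sums make large problems trainable. One-versus-all uses one head per class, and a language model uses one head per prefix. We therefore ask: *can a linear bound be obtained while the heads stay independent?*

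The known obstructions do not answer this question. Each head may use a hinge loss or a convolutional loss of its own, and the link may combine the heads arbitrarily. The answer turns out to be a linear-algebraic test.

**Theorem 1 (Informal version of Theorem 7).** *Fix a target and finitely many heads. If each decision boundary is visible to one head, then convolving head by head gives a convex smooth loss with a linear bound. Otherwise every headwise loss has $\psi(r)\gtrsim\sqrt r$, and every bounded $R$-stage scheme has $\psi(r)\gtrsim r^{1-2^{-R}}$. These exponents are optimal for targets that can be decoded from the heads.*

The lower bound rests on one observation. To a head that cannot see a boundary, a step across it looks like a step along it. A convex function can be sharply curved at only a small fraction of the points of a line. Hence most points of the boundary are nearly flat for all heads at once.

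Section 3 proves the theorem and treats heads that read the whole label but have few scores. Section 4 identifies the targets that pass the test under next-token training.

### 1.1 Related Works

**Linear and square-root bounds.** Consistent polyhedral losses have linear bounds [2], as do the smooth losses of [1] and the linear-core losses of Mohri and Zhong [3]. Frongillo and Waggoner [2] prove a square-root lower bound assuming smoothness and local strong convexity. Bao and Takatsu [4] prove one for estimating the whole probability vector with a broad class of proper losses. Our barrier concerns a single decision problem and makes no regularity assumption on the head losses.

**Reductions.** Square-root upper bounds are known for one-versus-all [5], probabilistic output codes [6] and autoregressive log-loss training [9]. Ramaswamy et al. [7] study when output codes are consistent. Filter trees [8] obtain a linear bound by choosing adaptively which classes each head compares. We show that the square root in these upper bounds cannot be removed by changing the head losses or the decoder.

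**Techniques.** Midpoint Jensen gaps are a standard tool for regret bounds; see [4]. Our link comes from a minimax argument, and Gopalan et al. [12] give a related entropy criterion for rounding a surrogate. Lemma 11 is the flat argument of [10, 11]. The scales $1-2^{-s}$ also occur in batched bandits [13]. Theorem 9 uses the balancing condition for polyhedral functions [16].

## 2 Preliminaries

Let $\Delta^K$ be the probability simplex, $\mathcal C=(0,\infty)^K$, and $e_i$ the canonical basis vectors. The closed $\ell_1$-ball is $\mathbb B(x,\delta)$. The second difference of $f$ is

$$\mathsf D_uf(x)=f(x+u)+f(x-u)-2f(x).$$

### 2.1 Discrete Targets and Their Walls

A target has $K\ge2$ classes and loss vectors $\ell(t)\in\mathbb R^K$ for $t\in[N]$. A surrogate has loss vectors $L(\theta)\in\mathbb R^K$ that are bounded below, with $\theta$ ranging over an arbitrary set. Their negative Bayes risks are

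$$T(\eta)=-\min_t\langle\eta,\ell(t)\rangle,\qquad\Phi(\eta)=-\inf_\theta\langle\eta,L(\theta)\rangle.$$

Thus $\mathtt{Regret}_\ell(t,\eta)=\langle\eta,\ell(t)\rangle+T(\eta)$ and $\mathtt{Regret}_L(\theta,\eta)=\langle\eta,L(\theta)\rangle+\Phi(\eta)$. We use these formulas for all $\eta\in\mathbb R^K_{\ge0}$. Both regrets are nonnegative, convex and positively homogeneous in $\eta$.

A regret bound means (1) for all $\theta$ and all $\eta\in\Delta^K$, with $\psi$ non-decreasing. It has *exponent* $\alpha$ if $\psi(r)=Cr^\alpha$. Links may be randomized, in which case the target regret is averaged.

The *cell* of $t$ is the set of $\eta\in\mathcal C$ at which $t$ is optimal. We identify predictions with equal loss vectors and call $t$ *essential* if its cell has an interior point. The essential cells subdivide $\mathcal C$. If two of them, those of $t$ and $t'$, meet in dimension $K-1$, their intersection is a *wall* with *normal* $w=\ell(t)-\ell(t')$. For the 0-1 loss, the normals are the vectors $e_y-e_{y'}$.

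A segment is *generic* if its endpoints are interior to cells and it avoids all faces of codimension at least two. Generic segments are dense, and they pass from cell to cell through walls.

Let $x$ lie on a wall with normal $w$, and let $x\pm u\ge0$. Two predictions with loss difference $w$ are optimal at $x$, so $\mathsf D_uT(x)\ge|\langle w,u\rangle|$. Hence, for every random prediction $\pi$ and every score $\theta$,

$$\sum_\pm\mathtt{Regret}_\ell(\pi,x\pm u)\ge|\langle w,u\rangle|,\tag{2}$$

$$\sum_\pm\mathtt{Regret}_L(\theta,x\pm u)=2\,\mathtt{Regret}_L(\theta,x)+\mathsf D_u\Phi(x).\tag{3}$$

### 2.2 Headwise Losses

A *head* is a matrix $A_j\in\mathbb R_{\ge0}^{k_j\times K}$. Typically its $y$-th column is $e_z$ if class $y$ gives the head the local label $z$, and is zero if the head ignores $y$. Its *view* $V_j\subseteq\mathbb R^K$ is the row space of $A_j$.

**Definition (Headwise loss).** Given heads $A_1,\dots,A_m$, a headwise loss has the form

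$$L(\theta,y)=\sum_{j=1}^m\sum_{z=1}^{k_j}(A_j)_{zy}\,\lambda_j(\theta_j,z),$$

where each local loss $\lambda_j$ is real-valued, is bounded below, and has its own score $\theta_j$.

Since the scores are independent, $\Phi=\sum_j\Phi_j$, where $\Phi_j(\eta)$ depends only on $A_j\eta$.

**Definition (Local wall).** A wall is *local* if its normal belongs to a single view $V_j$.

We also allow retraining. An *$R$-stage scheme* uses a headwise loss $L^s$ in stage $s$, and this loss may depend arbitrarily on all earlier scores. Its regret is the sum of the $R$ stage regrets, each computed with the earlier scores frozen. The link sees all scores.

The scheme is *$B$-bounded* if $|\Phi_j|\le B$ on $\Delta^K$ for every head, stage and history. This prevents gains from unbounded rescaling of later stages. Every one-stage scheme is bounded.

### 2.3 Convolutional Fenchel–Young Losses

Let $\Omega$ be the Shannon negentropy on $\Delta^k$, extended by $+\infty$. Let $\Psi=\Omega+G$, with $G:\mathbb R^k\to\mathbb R$ convex. The Fenchel–Young loss [14] of $\Psi$ is

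$$\lambda(\theta,z)=\Psi^*(\theta)+\Psi(e_z)-\theta_z.\tag{4}$$

It is nonnegative and convex. It is also smooth, meaning that its gradient is Lipschitz, because $\Psi$ is strongly convex. It is unchanged by adding a constant to $\theta$, so it needs only $k-1$ scores.

At $q\in\Delta^k$, its negative Bayes risk is $\Psi(q)-\sum_zq_z\Psi(e_z)$, and its regret is $\Psi(q)+\Psi^*(\theta)-\langle\theta,q\rangle$. When $G$ is the negative Bayes risk of a discrete target, (4) is the convolutional Fenchel–Young loss of [1].

## 3 Optimal Regret Rates for Headwise Losses

We give the construction first, then the barrier and the matching rates. Appendix A contains the proofs.

### 3.1 Construction

Suppose that all walls are local. Assign each wall to one head $j$ that sees it, and write its normal as $w=A_j^\top a_w$. Put

$$T_j(q)=\frac12\sum_{w\text{ assigned to }j}|\langle a_w,q\rangle|.$$

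This is the negative Bayes risk of a local target, which guesses a side of each assigned wall. Give head $j$ the convolutional loss (4) with $G=T_j$.

**Theorem 2 (Headwise convolution).** *If all walls are local, this convex smooth headwise loss satisfies (1) with $\psi(r)=r$ for a randomized link, and with $\psi(r)=Nr$ for a deterministic link.*

### 3.2 The Barrier

The next lemma finds, inside any small ball centered on a nonlocal wall, a smaller such ball on which one score is nearly optimal.

**Lemma 3 (Flat spots on a nonlocal wall).** *Fix a nonlocal wall with normal $w$. There are a point $x_0\in\Delta^K$ of the wall and constants $\delta_0\in(0,1/2)$ and $C$, depending only on the heads and the target, with these properties.*

*(a) The ball $\mathbb B(x_0,\delta_0)$ lies in $\mathcal C$ and meets $w^\perp$ only in the wall.*

*(b) Let $L$ be a $B$-bounded headwise loss. Suppose $x\in w^\perp$, $\mathbb B(x,\delta)\subseteq\mathbb B(x_0,\delta_0)$ and $0<\varepsilon\le\delta/2$. Then there are $x'\in w^\perp$ and a score $\theta$ such that $\mathbb B(x',\varepsilon)\subseteq\mathbb B(x,\delta)$ and*

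$$\mathtt{Regret}_L(\theta,\eta)\le CB\,\varepsilon^2/\delta\qquad\text{for all }\eta\in\mathbb B(x',\varepsilon).$$

At a regret budget $r$, a stage can thus be forced to leave a ball of radius about $\sqrt{r\delta}$ unresolved. Iterating gives the barrier.

**Theorem 4 (Lower bound).** *Suppose some wall is nonlocal. There is $c>0$, depending only on the heads, the target and $R$, such that every regret bound for a $B$-bounded $R$-stage scheme satisfies*

$$\psi(r)\ge c\,(r/B)^{1-2^{-R}}\qquad\text{for }0<r\le cB.$$

### 3.3 Matching Upper Bounds

An upper bound requires the heads to carry enough information.

**Condition 1 (Decodability).** There is $\kappa$ such that, for every choice of $\hat q_j\in\Delta^{k_j}$, some prediction $t$ satisfies

$$\mathtt{Regret}_\ell(t,\eta)\le\kappa\sum_j\big\|A_j\eta-\|A_j\eta\|_1\,\hat q_j\big\|_1\qquad\text{for all }\eta\in\Delta^K.$$

Next-token heads satisfy this condition for every target, as shown in Section 4. For heads whose columns all sum to one, it is also necessary.

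**Proposition 5.** *Suppose all columns of all $A_j$ sum to one. If every wall normal lies in $V_1+\dots+V_m$, then Condition 1 holds. Otherwise no scheme has a regret bound with $\psi(r)\to0$ as $r\to0$.*

To attain the exponent of Theorem 4, each stage concentrates curvature near the previous estimate. Fix $\gamma\in(0,1)$. Every head uses (4), with $G=0$ in the first stage and

$$G(q)=\sum_z|q_z-\hat q_z^{\,s-1}|^{1+\gamma}\tag{5}$$

in stage $s\ge2$. Here $\hat q^{\,s}=\nabla\Psi^*(\theta^s)$ is the head's estimate after stage $s$.

**Theorem 6 (Upper bound).** *Under Condition 1, this bounded scheme of convex smooth losses has a regret bound with exponent $\alpha_R$, where*

$$\alpha_1=\tfrac12,\qquad\alpha_s=\tfrac12\big(1+(1-\gamma)\alpha_{s-1}\big).$$

*In particular, $\alpha_R\to1-2^{-R}$ as $\gamma\to0$.*

Theorems 2, 4 and 6 together give the classification.

**Theorem 7 (Main result).** *For any discrete target and any finite set of heads, the following are equivalent.*

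1. *Some headwise loss has a regret bound with $\liminf_{r\to0}\psi(r)/\sqrt r=0$.*
2. *Some convex smooth headwise loss has a linear regret bound.*
3. *All walls are local.*

*If they fail and Condition 1 holds, the supremum of the exponents of bounded $R$-stage schemes is $1-2^{-R}$. For $R=1$ it is attained by cross-entropy.*

### 3.4 Heads That Read the Whole Label

One might try to avoid Theorem 4 by showing every head the full label. Consider the losses

$$L(\theta,y)=\sum_{j=1}^mL_j(\theta_j,y),\qquad\theta_j\in\mathbb R^b,\tag{6}$$

where each $L_j(\cdot,y)$ is an arbitrary real-valued convex function that is bounded below. Separating the scores is costly even here.

**Theorem 8 (The price of decoupling).** *Let $1\le b\le K-1$.*

*(a) If (6) has a linear regret bound, then for every $x\in\mathcal C$, the normals of the walls containing $x$ lie in a union of $m$ subspaces of dimension at most $b$.*

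*(b) For the 0-1 loss, a linear bound requires $mb\ge K(K-1)/(b+1)$. A convex smooth loss of the form (6) attains a linear bound with $mb\le5K^2/b$.*

*(c) For the 0-1 loss with $b=1$ and $m<\binom K2$, every regret bound has $\psi(r)\ge c\sqrt r$ for some $c>0$ and all small $r$. With $m=\binom K2$, a linear bound is attained.*

Thus $K-1$ separate convex scores give the square-root rate, and no additional scores improve the rate until there are $\binom K2$ of them. The coupled loss of [1] is linear with $K-1$ scores.

## 4 Example: Next-Token Prediction

Let the classes be the sequences in $\Sigma^H$, where $|\Sigma|\ge2$ and $H\ge2$. Each prefix $v$ of length less than $H$ has a head. The rows of $A_v$ are the indicators of the prefixes $va$, for $a\in\Sigma$. The headwise losses are exactly the teacher-forced losses

$$L(\theta,y)=\sum_{h=1}^H\lambda_{y_{<h}}(\theta_{y_{<h}},y_h).$$

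Condition 1 holds for every target. Let $\hat\eta$ be the sequence distribution with conditionals $\hat q_v$. Replacing the conditionals one position at a time gives

$$\|\eta-\hat\eta\|_1\le\sum_v\big\|A_v\eta-\|A_v\eta\|_1\hat q_v\big\|_1.$$

A best response to $\hat\eta$ has regret at most $\max_{t,t'}\|\ell(t)-\ell(t')\|_\infty\|\eta-\hat\eta\|_1$, which proves the condition.

Locality, on the other hand, is very restrictive. The next two results are proved in Appendix B.

**Theorem 9 (Rigidity of teacher forcing).** *All walls are local for the next-token heads if and only if there are discrete targets on $\Sigma$, with negative Bayes risks $T_v$, such that*

$$T(\eta)-\sum_vT_v(A_v\eta)\quad\text{is linear in }\eta.\tag{7}$$

Equation (7) says that the target has the Bayes risk of a teacher-forced task, up to a linear term. In such a task, one chooses a separate decision for every prefix and is scored along the true sequence. Predicting a single sequence is never of this kind.

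**Corollary 10 (Sequence metrics).** *Suppose every sequence is an allowed prediction, and $\ell(t,y)>\ell(y,y)$ whenever $t\ne y$. Then no next-token loss, with any decoder, beats the square-root rate. The optimal exponent with $R$ stages is $1-2^{-R}$.*

This covers exact match, Hamming distance and edit distance. The table lists further cases of Theorem 7, which are checked in Appendix B.3.

| Heads | Target | Optimal exponent, $R$ stages |
|---|---|---|
| One-versus-all, $K\ge3$ | 0-1 | $1-2^{-R}$ |
| All pairs of classes | 0-1 | $1$ |
| One per binary label, $d$ labels | Precision@$k$, $1\le k<d$ | $1-2^{-R}$ |
| One per pair of binary labels | Precision@$k$ | $1$ |
| Next token | Hamming or exact match | $1-2^{-R}$ |
| One token given any subset of the others | Hamming | $1$ |
| One token given any subset of the others | Exact match | $1-2^{-R}$ |

## 5 Discussion

**Escaping the barrier.** Reshaping the head losses over finitely many bounded stages never gives a linear bound across a nonlocal wall. One must change what a head sees, as filter trees do [8], or couple the scores inside the loss, as in [1]. Sharing network parameters between heads is not such a coupling, since the loss remains a sum over separate outputs.

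**Scope.** Our lower bounds concern regret transfer, and they are not sample-complexity lower bounds. We also do not claim that the links in our upper bounds are efficient to compute.

**Open cases.** We do not determine when the exponent $1-2^{-R}$ is itself attained for $R\ge2$. The best rates are also open when Condition 1 fails for heads that ignore some classes, and for losses (6) with $b\ge2$ and too few heads for a linear bound.

## 6 Conclusion

The convolution behind smooth linear-regret losses can be taken head by head exactly when every wall of the target is local. For a nonlocal target that the heads can decode, cross-entropy already has the best one-stage exponent, and each further stage halves the gap to one. In particular, next-token training transfers regret to sequence metrics at the square-root rate and no faster.

## A Deferred Proofs in Section 3

### A.1 Proof of Theorem 2

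Let $S(\eta)=\frac12\sum_w|\langle w,\eta\rangle|$, with one term for each wall. Along a generic segment with direction $u$, the slope of $T$ changes only at walls, where it rises by $|\langle w,u\rangle|$. The slope of $S$ never decreases, and at such a crossing it rises by at least the same amount. By continuity, $S-T$ is convex on $\mathbb R_{\ge0}^K$.

The homogeneous extension $\widetilde\Omega(q)=\sum_zq_z\ln(q_z/\|q\|_1)$ is convex and continuous on the nonnegative orthant. By Section 2.3,

$$\Phi(\eta)=S(\eta)+\sum_j\widetilde\Omega(A_j\eta)+\text{a linear function}.$$

Hence $\Phi-T$ is convex and continuous.

Fix $\theta$. The function

$$(\pi,\eta)\longmapsto\mathtt{Regret}_\ell(\pi,\eta)-\mathtt{Regret}_L(\theta,\eta)$$

is linear in $\pi\in\Delta^N$ and concave in $\eta\in\Delta^K$. For each $\eta$, its minimum over $\pi$ is nonpositive. By the minimax theorem, one $\pi$ makes it nonpositive for all $\eta$. This $\pi$ is the randomized link.

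Its most likely prediction has probability at least $1/N$. As in [1], selecting that prediction gives the deterministic bound. ∎

### A.2 Proof of Lemma 3

Since $w\notin V_j$, there is $u_j\in\ker A_j$ with $\langle w,u_j\rangle=1$. Define

$$v_{ij}=e_i-w_iu_j,\qquad\Gamma=\sum_{i,j}\|v_{ij}\|_1>0.$$

Then $v_{ij}\in w^\perp$ and $A_jv_{ij}=A_je_i$.

Choose $x_0\in\Delta^K$ in the relative interior of the wall. Choose $\delta_0$ so small that (a) holds and $\mathbb B(x_0,2D)\subset\mathcal C$, where $D=(1+\Gamma)\delta_0$. On this ball, $|\Phi_j|\le2B$ by homogeneity. By convexity, $\Phi_j$ is $\Lambda$-Lipschitz for the $\ell_1$-norm on $\mathbb B(x_0,D)$, with $\Lambda=4B/D$. All points used below lie in $\mathbb B(x_0,D)$.

We need a one-dimensional estimate. Let $g$ be $M$-Lipschitz on $[-h-\varepsilon,h+\varepsilon]$, and put $p(\tau)=g(\tau+\varepsilon)-g(\tau)$. Then $\mathsf D_\varepsilon g(\tau)=p(\tau)-p(\tau-\varepsilon)$ and $|p|\le M\varepsilon$. Therefore

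$$\frac1{2h}\int_{-h}^h\mathsf D_\varepsilon g=\frac1{2h}\left(\int_{h-\varepsilon}^hp-\int_{-h-\varepsilon}^{-h}p\right)\le\frac{M\varepsilon^2}h.\tag{8}$$

Set $h=\delta/(2\Gamma)$ and

$$x'=x+\sum_{i,j}\tau_{ij}v_{ij},$$

where the $\tau_{ij}$ are independent and uniform on $[-h,h]$. Then $x'\in w^\perp$ and $\|x'-x\|_1\le\delta/2$, so $\mathbb B(x',\varepsilon)\subseteq\mathbb B(x,\delta)$.

Because $\Phi_j$ depends only on the image under $A_j$,

$$\mathsf D_{\varepsilon e_i}\Phi_j(x')=\mathsf D_{\varepsilon v_{ij}}\Phi_j(x').$$

Apply (8) in the variable $\tau_{ij}$, with the other variables fixed, and sum over $i$ and $j$. This gives

$$\mathbb E\sum_i\mathsf D_{\varepsilon e_i}\Phi(x')\le\frac{\Lambda\Gamma\varepsilon^2}h=\frac{2\Lambda\Gamma^2\varepsilon^2}\delta.$$

Fix a realization of $x'$ at which the sum obeys this bound. Each term is nonnegative, so each term obeys it too.

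Choose $\theta$ with regret at most $\Lambda\Gamma^2\varepsilon^2/(2\delta)$ at $x'$. By (3), its regret is at most $3\Lambda\Gamma^2\varepsilon^2/\delta$ at every point $x'\pm\varepsilon e_i$. These points are the vertices of $\mathbb B(x',\varepsilon)$, and regret is convex in $\eta$. This proves (b) with $C=12\Gamma^2/D$. ∎

### A.3 Proof of Theorem 4

Let $0<\rho\le2^{-2^R}$ and $\delta_s=\delta_0\rho^{1-2^{-s}}$. For $1\le s\le R$,

$$\delta_s\le\delta_{s-1}/2,\qquad\delta_s^2/\delta_{s-1}=\delta_0\rho.$$

Start from $\mathbb B(x_0,\delta_0)$. Once the scores of the earlier stages are fixed, $L^s$ is a fixed $B$-bounded headwise loss. Lemma 3 supplies a score $\theta^s$ and a ball $\mathbb B(x_s,\delta_s)\subseteq\mathbb B(x_{s-1},\delta_{s-1})$, centered on the wall, on which the stage regret is at most $CB\delta_0\rho$. The total regret is thus at most $RCB\delta_0\rho$ throughout the last ball.

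Choose $i$ with $w_i\ne0$. By (2), the output of the link has target regret at least $\delta_R|w_i|/2$ at one of the points $x_R\pm\delta_Re_i$. That point has total mass in $[1/2,2]$. Normalizing it to a distribution gives

$$\psi(2RCB\delta_0\rho)\ge\tfrac14\delta_0|w_i|\,\rho^{1-2^{-R}}.$$

Substituting $r=2RCB\delta_0\rho$ proves the theorem. ∎

### A.4 Proof of Proposition 5

Suppose all normals lie in $V=\sum_jV_j$. Essential cells are connected through walls, so $\ell(t)-\ell(t')\in V$ for all essential $t,t'$.

Put $E(\eta)=\sum_j\|A_j\eta-\hat q_j\|_1$, and let $\hat\eta$ minimize $E$ on $\Delta^K$. Choose essential predictions $t$ and $t^*$ that are optimal at $\hat\eta$ and $\eta$, respectively. For a constant $C$ depending only on the heads and the target,

$$\mathtt{Regret}_\ell(t,\eta)\le\langle\eta-\hat\eta,\ell(t)-\ell(t^*)\rangle\le C\sum_j\|A_j(\eta-\hat\eta)\|_1\le2C\,E(\eta).$$

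Since $\|A_j\eta\|_1=1$, this is Condition 1.

Now suppose a normal $w$ is not in $V$. Take a point $x\in\Delta^K$ of its wall and a small $u\in V^\perp$ with $\langle w,u\rangle\ne0$. The all-ones vector lies in $V$, so $x\pm u\in\Delta^K$. These two distributions have the same image under every head.

Choosing nearly optimal scores stage by stage therefore makes both surrogate regrets arbitrarily small. By (2), one of the target regrets is at least $|\langle w,u\rangle|/2$. ∎

### A.5 Proof of Theorem 6

The local Bayes risks lie in $[0,k_j+\ln k_j]$ for every history, so the scheme is bounded.

Fix $\eta\in\Delta^K$ and a head with $\mu=\|A_j\eta\|_1>0$. Put $q=A_j\eta/\mu$, and let $\rho$ be the sum of this head's local regrets at $q$ over all stages. If $r$ is the total regret, then $\mu\rho\le r$.

Fix a coordinate $z$ and put $\xi_s=|q_z-\hat q_z^{\,s}|$. The first-stage regret is a Kullback–Leibler divergence, so Pinsker's inequality gives $\xi_1\le\sqrt{2\rho}$.

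For $s\ge2$, we have $\theta^s-\nabla G(\hat q^{\,s})\in\partial\Omega(\hat q^{\,s})$. The local regret is consequently at least the Bregman divergence

$$G(q)-G(\hat q^{\,s})-\langle\nabla G(\hat q^{\,s}),q-\hat q^{\,s}\rangle.$$

The function $|x|^{1+\gamma}$ is $\gamma M^{\gamma-1}$-strongly convex on $[-M,M]$. Both $q_z$ and $\hat q_z^{\,s}$ lie within $M=\xi_s+\xi_{s-1}$ of $\hat q_z^{\,s-1}$. Keeping only coordinate $z$ of (5), we obtain

$$\xi_s^2\le\frac2\gamma\,\rho\,(\xi_s+\xi_{s-1})^{1-\gamma}.\tag{9}$$

We show by induction that $\xi_s\le C_s\rho^{\alpha_s}$, where $C_s$ depends only on $s$ and $\gamma$. We may assume $\rho\le1$, since $\xi_s\le1$.

- If $\xi_s\le\xi_{s-1}$, then (9) and the induction hypothesis give $\xi_s^2=O(\rho^{1+(1-\gamma)\alpha_{s-1}})=O(\rho^{2\alpha_s})$.
- Otherwise, (9) gives $\xi_s=O(\rho^{1/(1+\gamma)})$. This suffices because $\alpha_s$ increases toward the fixed point $1/(1+\gamma)$ of its recursion.

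It follows that

$$\|A_j\eta-\mu\hat q^{\,R}\|_1\le k_jC_R\,\mu\rho^{\alpha_R}\le k_jC_R\,\mu^{1-\alpha_R}r^{\alpha_R}.$$

The masses $\mu$ are bounded, and heads with $\mu=0$ contribute nothing. Applying Condition 1 to the final estimates finishes the proof. ∎

### A.6 Proof of Theorem 8

Write $\Phi_j$ for the negative Bayes risk of $L_j$.

**Lemma 11 (Flats; cf. [10, 11]).** *For each $x\in\mathcal C$, there is a linear subspace $F\ni x$ of codimension at most $b$ such that $\Phi_j$ is linear on $F\cap\mathcal C$.*

*Proof.* Let $f_y=L_j(\cdot,y)$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained [15, Theorem 16.4]. Hence there are $g_y\in\mathbb R^b$ with

$$\sum_yx_yg_y=0,\qquad\Phi_j(x)=\sum_yx_yf_y^*(g_y).$$

Put $F=\{\eta:\sum_y\eta_yg_y=0\}$. On $F\cap\mathcal C$, the Fenchel–Young inequality shows that the convex function $\Phi_j(\eta)-\sum_y\eta_yf_y^*(g_y)$ is nonpositive. It vanishes at the relative interior point $x$, so it vanishes identically. ∎

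**Part (a).** Suppose $\psi(r)=Cr$. Fix a wall containing $x$, with normal $w$, and an index $i$ with $w_i\ne0$. By homogeneity, the linear bound holds on all of $\mathcal C$. At any point $x'$ of the wall, (2) and (3) with nearly optimal $\theta$ give

$$\mathsf D_{\varepsilon e_i}\Phi(x')\ge\varepsilon|w_i|/C$$

for small $\varepsilon$. Letting $\varepsilon\to0$, the widths of the sets $\partial\Phi_j(x')$ in direction $e_i$ sum to at least $|w_i|/C$.

At almost every point $x'$ of the wall, all restrictions $\Phi_j|_{w^\perp}$ are differentiable. At such a point, any two subgradients of $\Phi_j$ differ by a multiple of $w$. Some head therefore has two subgradients differing by $\tau w$, with $\tau\ge1/(Cm)$.

Let $x'\to x$ through such points, and pass to a subsequence with a fixed head $j$. Subdifferentials are locally bounded and have closed graph. Hence $w$ lies in the span of $\partial\Phi_j(x)-\partial\Phi_j(x)$. By Lemma 11, this span is orthogonal to a subspace of codimension at most $b$, so its dimension is at most $b$.

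**Part (b).** All $\binom K2$ walls of the 0-1 loss contain the uniform distribution. Regard the vectors $e_y-e_{y'}$ in a subspace of dimension at most $b$ as the edges of a graph. Its component sizes $n_c$ satisfy $\sum_c(n_c-1)\le b$, so it has at most $\binom{b+1}2$ edges. Part (a) gives $m\binom{b+1}2\ge\binom K2$, which is the lower bound.

For the upper bound, split the classes into at most $3K/b$ groups of size at most $\lfloor(b+1)/2\rfloor$. For each pair of groups, use a head that distinguishes their classes and ignores all others. Every wall is then local. Theorem 2 applies with at most $5K^2/b^2$ heads, each needing at most $b$ scores. For $b=1$, there are exactly $\binom K2$ heads.

**Part (c).** It remains to prove the lower bound. Say that head $j$ *holds* a wall if, at some point $x$ of the wall, $\Phi_j$ is affine on no segment centered at $x$ and transversal to $w^\perp$. In that case the subspace of Lemma 11 must be $w^\perp$, so $\Phi_j$ is linear on $w^\perp\cap\mathcal C$.

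No head holds two walls. Suppose it did, with normals $w$ and $w'$. Subtract from $\Phi_j$ a supporting affine function at the uniform distribution. The result is convex and nonnegative, and it vanishes on both $w^\perp\cap\mathcal C$ and $w'^\perp\cap\mathcal C$. It therefore vanishes on their convex hull. The second set has points on both sides of $w^\perp$, so this hull contains a neighborhood of every point of $w^\perp\cap\mathcal C$. This contradicts holding the first wall.

If $m<\binom K2$, some wall is thus held by no head. Alexandrov's theorem states that a convex function has a second-order expansion almost everywhere [17]. Choose a point $x\in\Delta^K$ in the relative interior of this wall at which every $\Phi_j|_{w^\perp}$ has such an expansion. Homogeneity allows the normalization of $x$.

Fix $j$ and $g\in\partial\Phi_j(x)$, and put

$$f(z)=\Phi_j(x+z)-\Phi_j(x)-\langle g,z\rangle\ge0.$$

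Then $f(z)=O(\|z\|^2)$ on $w^\perp$. Since the head does not hold the wall, there is also $u\notin w^\perp$ with $f(\tau u)=0$ for small $|\tau|$. Write a small vector as $z=z'+\tau u$ with $z'\in w^\perp$. Convexity gives

$$f(z)\le\tfrac12f(2z')+\tfrac12f(2\tau u)=O(\|z\|^2).$$

Summing over the heads yields $\mathsf D_{\varepsilon e_i}\Phi(x)=O(\varepsilon^2)$ for every $i$.

Choose $\theta$ with regret at most $\varepsilon^2$ at $x$, and choose $i$ with $w_i\ne0$. Equations (2) and (3), followed by normalization, give $\psi(C'\varepsilon^2)\ge\varepsilon|w_i|/4$ for a constant $C'$ and all small $\varepsilon$. ∎

## B Deferred Proofs in Section 4

### B.1 Proof of Theorem 9

Suppose (7) holds. Then $T$ is differentiable outside finitely many hyperplanes, each with its normal in some $V_v$. Every wall lies in one of these hyperplanes and is therefore local.

Conversely, suppose all walls are local. For $\eta\in\mathcal C$, the spaces $V_v\cap\eta^\perp$ are pairwise orthogonal for the inner product $\sum_y\eta_yf_yg_y$. Indeed, if neither of $v,v'$ is a prefix of the other, the supports are disjoint. If $v$ is a proper prefix of $v'$, then $f\in V_v$ is constant on the support of $g\in V_{v'}$, and $\langle\eta,g\rangle=0$. In particular, each wall normal lies in exactly one $V_v$. Call $v$ the *type* of the wall.

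A step through a wall from cell $t$ to cell $t'$ has *increment* $\ell(t')-\ell(t)$. Consider the cycle of cells around a face of codimension two, and let $\eta\in\mathcal C$ be a point of that face. The increments of this cycle lie in $\eta^\perp$ and sum to zero. By orthogonality, the increments of each type sum to zero separately.

Since $\mathcal C$ is convex, a closed walk through the cells can be contracted by a homotopy in general position, which crosses only faces of codimension at most two. The increments of each type therefore sum to zero on every closed walk.

Fix an essential prediction $t_0$. Let $g_v(t)\in V_v$ be the sum of the type-$v$ increments along any walk from $t_0$ to $t$. This is well defined, and

$$\sum_vg_v(t)=\ell(t)-\ell(t_0).$$

Take a generic segment from a point $\eta$ in the cell of $t$ to a point in the cell of $t'$. The point $\eta$ lies on the near side of the hyperplane of every wall crossed. Each increment therefore has nonnegative inner product with $\eta$. Summing the increments of type $v$ gives

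$$\langle\eta,g_v(t')\rangle\ge\langle\eta,g_v(t)\rangle.$$

By continuity, $t$ minimizes $\langle\eta,g_v(\cdot)\rangle$ throughout its cell, for every $v$.

Write $g_v(t)=A_v^\top\ell_v(t)$. This defines a discrete target $\ell_v$ on $\Sigma$. On the cell of $t$,

$$\sum_vT_v(A_v\eta)=-\sum_v\langle\eta,g_v(t)\rangle=T(\eta)+\langle\eta,\ell(t_0)\rangle.$$

By continuity, (7) holds on $\mathbb R_{\ge0}^K$. ∎

### B.2 Proof of Corollary 10

By Theorem 7, it suffices to find a nonlocal wall. Suppose there is none, so that (7) holds.

The prediction $y$ is uniquely optimal at $e_y$. Hence $T$ is linear on a neighborhood of $e_y$ in $\mathbb R^K_{\ge0}$. Each convex summand $T_v\circ A_v$ must then be affine there.

Given a nonempty prefix $v$, choose a sequence $y$ that does not start with $v$. Adding small masses to $e_y$ on extensions of $v$ makes $A_v\eta$ range over all small nonnegative vectors. By homogeneity, $T_v$ is linear on the nonnegative orthant. Only the summand of the empty prefix can be nonlinear.

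Take distinct sequences $y,y'$ with the same first token. That summand is constant on the segment $[e_y,e_{y'}]$, so $T$ is affine on the segment. A prediction optimal at the midpoint is then optimal at both ends. It must equal both $y$ and $y'$, a contradiction. ∎

### B.3 Verification of the Table

**Classification.** The view of a one-versus-all head contains only vectors taking at most two values. For $K\ge3$, the normal $e_y-e_{y'}$ takes three values, so it is nonlocal. Proposition 5 gives decodability. The same normal is visible to the head that compares $y$ with $y'$.

**Precision@$k$.** The normals are proportional to the functions $y\mapsto y_i-y_{i'}$, where $y_i\in\{0,1\}$ is the $i$-th label. Each takes three values, so no single-label head sees it. It lies in the sum of two such views, which gives decodability. It also lies in the view of the head for the pair $(i,i')$.

**Sequences.** The next-token row is Corollary 10. For the last two rows, a head specifies a set of positions, their tokens, and a further position to predict. These heads include the next-token heads, so Condition 1 holds.

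A Hamming normal has the form $y\mapsto[\![y_h=a]\!]-[\![y_h=a']\!]$, where $[\![\cdot]\!]$ is the Iverson bracket. It is visible to the head that predicts position $h$ with empty context.

An exact-match normal $e_y-e_{y'}$ is visible only to a head that conditions on all positions but one, and then only if $y$ and $y'$ agree on those positions. Any two sequences at Hamming distance two therefore give a nonlocal wall. ∎
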